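# HOW OFTEN CAN GRADIENT-ASCENT UNLEARNING OVERCORRECT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-ascent (GA) unlearning can overcorrect: on the forgetting set, the KL divergence to the retrained model falls and then rises. Recent work describes this by three stages, for one forgetting task in a two-layer ReLU convolutional network (CNN), and uses the forgetting loss to decide when to slow down. We show how far these two conclusions extend. For $K$ suitably chosen forgetting tasks, with small noise and initialization, the same CNN goes through at least $2^{K/2-4}$ overcorrection cycles, under every fixed learning-rate schedule that is at most one and has infinite sum. For logistic regression under the GA flow, the worst-case number of cycles is $2^{\Theta(K)}$. In logistic regression, predictions on the forgetting set move on average by at most the square root of the increase in the forgetting loss, which justifies monitoring that loss. In the CNN this fails. On constructed data and from zero initialization, the KL divergence can approximate any continuous curve in $[0,\log 2]$ that starts at zero, while the forgetting loss stays arbitrarily close to its retrained value.

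## 1 INTRODUCTION

Machine unlearning (MU) edits a trained model so that it behaves like one retrained without part of its data. A basic method is gradient ascent on the loss of the deleted examples (Golatkar et al., 2020; Jang et al., 2023). Since this loss has no maximum, one must decide when to stop.

Anonymous (2027), henceforth [A], observe that GA first approaches the retrained model and later departs from it. For a single forgetting task in the signal-noise model of Cao et al. (2022) and Kou et al. (2023), they state a theorem with three stages: approach, a favorable regime, and deterioration. They note that the forgetting loss is close to its retrained value in the favorable regime, and they reduce the learning rate at a loss threshold. Heterogeneous forgetting sets are left open. This leads to two questions:

*Can the favorable regime come back, and how often? Does the forgetting loss tell us when we are in it?*

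### 1.1 Main contributions

We call a passage from small KL divergence to a constant prediction error a *cycle* (Definition 2.2).

**Theorem 1.1 (Informal).**

*(i) **Exponentially many cycles.** There are $K$ forgetting tasks on which the CNN, with small noise and initialization, has $2^{\Omega(K)}$ cycles under any fixed schedule in $(0,1]$ with infinite sum. The same holds for logistic regression.*

*(ii) **A matching upper bound.** The GA flow of logistic regression has $2^{O(K)}$ cycles on any $K$ tasks.*

*(iii) **Linear models pay for each cycle.** In logistic regression, each cycle raises the forgetting loss by at least $1/45$.*

*(iv) **ReLU networks need not.** On constructed data, the CNN trained from zero can have any number of cycles while its forgetting loss stays arbitrarily close to the retrained value.*

Two remarks relate this to [A].

- **The three-stage description.** It cannot be extended to general forgetting sets, and no constant number of stages can replace it. In our example, GA *relearns* almost the whole forgetting set exponentially many times.
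- **The loss as a proxy.** The implication that a loss threshold needs is the converse of Lemma 4.8 in [A]. We prove it for linear models whenever a favorable iterate exists, and we disprove it for the CNN.

Our examples lie outside Condition 3.1 of [A]. They limit extensions of its theorem, and neither use nor contradict it.

## 2 PROBLEM SETUP

**Notation.** Let $q(z)=1/(1+e^{-z})$, $\ell(z)=\log(1+e^{-z})$ and $z_+=\sigma(z)=\max\{z,0\}$. As in [A], $\sigma'(0)=1$. Norms are Euclidean.

**Data model.** An example is $(\mathbf x,y)$ with $y=\pm1$ and two patches $\mathbf x^{(1)},\mathbf x^{(2)}\in\mathbb R^d$. The forgetting set $S_f$ has $n_f$ examples, the retain set $S_r$ has $n_r$, and $S=S_f\cup S_r$.

**Definition 2.1.** *A pair with signal $\boldsymbol\mu$ consists of $([\boldsymbol\mu,\boldsymbol\xi],+1)$ and $([-\boldsymbol\mu,\boldsymbol\xi'],-1)$, with independent noise patches from $\mathcal N(\mathbf 0,\sigma_p^2\mathbf I)$. In a $K$-task dataset, $S_f$ consists of pairs with at most $K$ distinct signals, and $S_r$ consists of pairs with one signal $\boldsymbol\mu_r$.*

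For $K=1$ and orthogonal signals, this is the model of [A] with balanced labels.

**Neural network.** The CNN is
$$f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}j\sum_{s=1}^m\big[\sigma(\langle\mathbf w_{j,s},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,s},\mathbf x^{(2)}\rangle)\big],$$
with margins $z_i=y_if(\mathbf W,\mathbf x_i)$. Its initial weights are i.i.d. $\mathcal N(0,\sigma_0^2)$. The *linear model* (logistic regression) has margins $z_i=\langle\mathbf w,\boldsymbol\mu_i\rangle$ and is trained from zero.

**GA-based MU.** Losses are averages of $\ell(z_i)$. *Time* means the sum of the learning rates used. Training for time $T$ means $\lceil T/\eta\rceil$ steps of gradient descent with a constant $\eta\in(0,1]$. Training on $S$ gives the initial model $\mathbf W^b$, and training on $S_r$ gives the retrained model $\mathbf W^r$. Unlearning starts at $\mathbf W^b$ and follows
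$$\mathbf W^{t+1}=\mathbf W^t+\eta_t\nabla L_{S_f}(\mathbf W^t).$$
A schedule $(\eta_t)$ is *admissible* if it is a fixed sequence in $(0,1]$ with infinite sum. The *GA flow* is $\dot{\mathbf w}=\nabla L_{S_f}(\mathbf w)$. We write $L_t$ and $L^r$ for the forgetting losses of $\mathbf W^t$ and $\mathbf W^r$.

**KL divergence.** Let $p_i^t=q(z_i^t)$ and $p_i^r=q(z_i^r)$ be the probabilities of the correct label. With $\mathrm{kl}$ the divergence between Bernoulli distributions, define
$$D_t=\frac1{n_f}\sum_{i\in S_f}\mathrm{kl}(p_i^t\|p_i^r),\qquad V_t=\frac1{n_f}\sum_{i\in S_f}|p_i^t-p_i^r|.$$
Here $D_t$ is the metric of [A]. Pinsker's inequality gives $V_t\le\sqrt{D_t/2}$.

**Definition 2.2.** *A run has $N$ cycles if there are $s_1<t_1<\dots<s_N<t_N$ with $D_{s_i}\le1/50$ and $V_{t_i}\ge1/4$.*

In each cycle, $D$ rises to at least $1/8$, and $V$ rises by at least $0.15$.

## 3 MAIN RESULTS

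**Theorem 3.1.** *Let $K\ge7$, $\delta\in(0,1/50]$, $\epsilon>0$, $m\ge1$ and $d\ge K$. Let $n_f\ge2K/\delta$ and $n_r\ge2$ be even. There exist signals for a $K$-task dataset, a training time $T$ and $\sigma_*>0$ with the following property. For all $\sigma_0,\sigma_p\in(0,\sigma_*]$, every $\eta\in(0,1]$ and every admissible schedule, with probability at least $1-\delta$ the CNN satisfies:*

1. *$L_S(\mathbf W^b)\le\epsilon$.*
2. *There are $s_1<t_1<\dots<s_N<t_N$, with $N\ge2^{K/2-4}$, such that*
$$D_{s_i}\le\delta,\qquad D_{t_i}\ge\log2-\delta,\qquad V_{t_i}\ge1/4.$$

*Both statements hold deterministically for the linear model trained for time $T/(2m)$, under admissible schedules and under the GA flow.*

The proof also covers the threshold rule of [A], which selects among countably many admissible schedules. All forgetting signals but one are orthogonal to $\boldsymbol\mu_r$, and the last is arbitrarily close to orthogonal.

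**Theorem 3.2.** *Consider the linear model with at most $K$ distinct forgetting signals, any starting point and any reference model. The GA flow has $O(\sqrt K\,81^K)$ cycles, with an absolute implied constant.*

For this flow, the worst-case number of cycles is therefore $2^{\Theta(K)}$. We turn to the forgetting loss.

**Theorem 3.3.** *For the linear model with any data, any starting point and any learning rates $\eta_t\ge0$,*
$$\frac1{n_f}\sum_{i\in S_f}|p_i^t-p_i^s|\le\sqrt{L_t-L_s}\qquad(s\le t).\tag{3.1}$$
*The exponent $1/2$ is optimal. Consequently:*

1. *At most $45L_t$ cycles are completed by iteration $t$.*
2. *If some iterate has all forgetting margins within $\delta$ of the retrained ones, then every iterate with $|L_t-L^r|\le\delta$ has $V_t\le\delta/4+\sqrt{2\delta}$.*

Thus the loss in Theorem 3.1 must become exponentially large. It is carried by a $\delta$ fraction of the examples, and the KL divergence barely registers them. The next result shows that ReLU networks have no such constraint.

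**Theorem 3.4.** *Let $\phi:[0,1]\to[0,\log2]$ be continuous with $\phi(0)=0$. Let $\delta,\epsilon\in(0,1)$, $m\ge1$ and $\sigma_0=0$. There exist a deterministic two-patch dataset and a training time with the following property. For every $\eta\in(0,1]$ and every admissible schedule, $L_S(\mathbf W^b)\le\epsilon$ and $\max_{i\in S_f}|z_i^r|\le\delta$. Moreover, there are iterations $t_1\le t_2$ and increasing numbers $\tau_{t_1}=0,\dots,\tau_{t_2}\in[1-\delta,1]$, with gaps at most $\delta$, such that for $t_1\le t\le t_2$:*

1. *$|D_t-\phi(\tau_t)|\le\delta$.*
2. *$|L_t-L^r|\le\delta$ and $L_{S_r}(\mathbf W^t)\le\epsilon$.*
3. *$\max_{i\in S_f}|z_i^t-z_i^r|\le\delta$ whenever $\phi(\tau_t)=0$.*

Taking $\phi$ to alternate between plateaus at $0$ and $\log2$, with $\delta$ small, gives any number of cycles. Each favorable regime then meets the margin condition in Lemma 4.2 of [A], and the loss is within $\delta$ of $L^r$ throughout.

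## 4 PROOF ROADMAP

Complete proofs are in Appendices C–E. We call $h_i=q(-z_i)=|\ell'(z_i)|$ the *gate* of example $i$.

### 4.1 A forgetting set that doubles frequencies

We first prove Theorem 3.1 for the linear model, with one signal per pair. Put $n=n_f/2$, $k=\lfloor(K-3)/2\rfloor$ and $n_*=n-2k-2$. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_k,\mathbf e_b,\mathbf e_r$, a small $\lambda>0$, and then a large $M$. Let $\boldsymbol\mu_r=M^{-3}\mathbf e_r$, and use the following forgetting signals.

| Name | Signal | Pairs |
|---|---|---|
| clock | $\boldsymbol\mu_c=-\sum_{j=0}^k(2\lambda)^j\mathbf e_j$ | $1$ |
| switches, $0\le j<k$ | $\boldsymbol\mu_{j,\pm}=\lambda^{j+1}(\mp\mathbf e_j+2^{j+2}\mathbf e_{j+1})+\frac12\lambda^{2j+1}\mathbf e_b$ | $1$ each |
| bulk | $\boldsymbol\mu_*=-\lambda^{k+1}\mathbf e_k/n_*$ | $n_*$ |
| anchor | $\boldsymbol\mu_a=M^{-1}\mathbf e_b+M^{-2}\mathbf e_r$ | $1$ |

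There are $2k+3\le K$ distinct signals, each of norm at most $1.2$. The bulk is at least a $1-\delta$ fraction of $S_f$. Write $w_j,w_b$ for the coordinates of $\mathbf w$, and $\gamma=\langle\mathbf w,\boldsymbol\mu_r\rangle$.

Asymptotic notation here and in Appendix C refers to $M\to\infty$ and is uniform in the learning rates. The constants $c,C>0$ do not depend on $M$, and those in $O_k(\cdot)$ depend only on $k$.

During training, the anchor builds a large offset $w_b$ that turns the switches off.

**Lemma 4.1.** *After training for a time in $[M^7,M^7+1]$, we have $L_S=o(1)$, $\gamma\ge1$, $cM\le w_b\le2M^6$, and $|w_j|=O(\log M)$ for $0\le j\le k$.*

GA then unlearns the clock before it can remove this offset.

**Lemma 4.2.** *Within time $M^{O(1)}$, GA reaches an iterate with $z_c\le0$. At the first such iterate, $\mathbf w$ is within $O(\log M)$ of the trained weights.*

Let $R$ be the value of $w_b$ at that iterate. From there, define $\tau=\text{time}/(nR)$ and $x_j=w_j/(R\lambda^j)$. Let $\mathrm{tri}$ be the triangle wave of period $4$ with $\mathrm{tri}(x)=x$ on $[-1,1]$ and $\mathrm{tri}(x)=2-x$ on $[1,3]$. The functions $T_j(\tau)=\mathrm{tri}(2^j\tau)$ satisfy, almost everywhere,
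$$T_{j+1}'=2^{j+1}-2^{j+2}\,\mathbb 1\{|T_j|>1/2\}.\tag{4.1}$$
The clock supplies the constant term, and the two switches of level $j$ supply the indicator.

**Lemma 4.3.** *For small $\lambda$ and large $M$, $\sup_{\tau\in[0,1]}|x_j(\tau)-T_j(\tau)|=O_k(\lambda)$ for $0\le j\le k$.*

The bulk margin is a large negative multiple of $x_k$, so it changes sign exponentially often. The last step transfers this to the CNN.

**Lemma 4.4.** *Fix signals of norm at most $1.2$, a finite time horizon and a tolerance. There is $\varsigma>0$ with the following property for $\sigma_0>0$ and any fixed learning rates in $(0,1]$. Almost surely on the event that all initial filters and noise patches have norm at most $\varsigma$, the CNN margins stay within the tolerance of those of the linear model with learning rates divided by $2m$. This holds for training, retraining and unlearning up to the horizon.*

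### 4.2 Two constraints on linear models

The gates of the GA flow obey a replicator equation. A change of variables turns it into a gradient flow on a torus, and we approximate that by the gradient flow of a quartic polynomial in $2K$ variables. A length bound from real algebraic geometry then gives Theorem 3.2.

Theorem 3.3 uses two facts about the convex forgetting loss. Its Bregman divergence is the KL divergence between predictions, and its gradient norm never decreases under ascent.

### 4.3 A flat valley for ReLU networks

ReLU kinks can cancel the curvature of the logistic loss. Consider $B$ examples with margin $-\theta_+$ and $P$ examples with margins $(\theta-b_i)_+$, as functions of a scalar $\theta$. Let $\mathcal L(\theta)$ be their total loss. Let $\Psi(\theta)$ be their average of $\psi(z)=\mathrm{kl}(q(z)\|1/2)$.

**Lemma 4.5.** *For every $\delta>0$ there is $\Theta>1$ with the following property. For every $B\ge1$ there are thresholds $0=b_1=\dots=b_B<b_{B+1}<\dots<b_P\le\Theta$ such that the right derivative of $\mathcal L$ lies in $[0,1/2]$ on $(-\infty,\Theta]$, and $\Psi(\Theta-1)\ge\log2-\delta/8$.*

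The slope is bounded independently of $B$, so a small fraction of additional examples can steer $\theta$ along any path.

## 5 CONCLUSION

On worst-case forgetting sets, overcorrection recurs exponentially often in the number of tasks, and this order is tight for the GA flow of logistic regression. If a favorable iterate exists, the forgetting loss identifies good iterates in linear models. In two-layer ReLU CNNs it need not.

# APPENDIX

## A LIMITATIONS

Our examples are worst-case constructions with widely separated input norms, and we make no claim about how common cycles are on real data. Theorem 3.1 needs small noise. Theorem 3.4 uses zero initialization and structured second patches in place of Gaussian noise. Theorem 3.2 covers only the flow of the linear model. We do not study the Kolmogorov–Smirnov metric used in the experiments of [A].

## B ADDITIONAL RELATED WORKS

### B.1 Machine Unlearning

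Melamed et al. (2025) prove that one suitably scaled ascent step unlearns nearly orthogonal data. Mavrothalassitis et al. (2025) show that descent-ascent can move away from the retrained model in logistic regression. Dolgova et al. (2026) show that GA can need almost the retraining time to recover the retrained features. Zhao et al. (2026) analyze how forget-set reweighting moves outputs near the retrained model. Park et al. (2026) and Shi et al. (2026) study forgetting that is undone by *later* deletion requests.

Our cycles occur within one request, under one fixed objective. We know of no earlier example with an unbounded number of such cycles, and no upper bound on their number.

### B.2 Long Gradient Trajectories

Haken & Luby (1988) and Šíma & Orponen (2003) obtain exponential transients in symmetric networks from hierarchies of weights. We borrow that idea, and the triangle-wave doubling familiar from Telgarsky (2016). Our setting adds three constraints: the couplings form a Gram matrix, there are no free biases, and the starting point must come from training.

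Gupta et al. (2021) bound path lengths in parameter space, whereas we bound them in prediction space. The change of variables in Appendix D is classical (Akin, 1979). The comparator argument in Lemma 4.1 is standard (Ji & Telgarsky, 2018), as is the monotonicity of gradient norms for convex functions.

## C PROOF OF THEOREM 3.1

**Proof of Lemma 4.1.** Let $I$ index the clock, switch and bulk pairs. For large $C$, the vector $-\mathbf e_k+C\mathbf e_b$ has positive inner product with all their signals. Rescale it to $\mathbf u$, independent of $M$, so that these inner products are at least $1$.

The training loss is convex and $1$-smooth. Hence, for every $\mathbf u'$,
$$L_S(\mathbf w)\le L_S(\mathbf u')+\|\mathbf u'\|^2/(2M^7).$$
The choice $\mathbf u'=M^{1/4}(\mathbf u+M^3\mathbf e_r)$ has all margins at least $M^{1/4}$, and $\|\mathbf u'\|^2=O(M^{13/2})$. So $L_S=o(1)$, which forces $\gamma\ge1$.

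Write $\mathbf w=\mathbf v+G_a\boldsymbol\mu_a+G_r\boldsymbol\mu_r$, where $\mathbf v$ collects the updates from $I$. The coefficients $G_a,G_r$ are nonnegative and nondecreasing, and their sum is at most the elapsed time. With $\bar n=(n_f+n_r)/2$, the vector $\mathbf v$ takes gradient steps on the convex functions
$$\Phi_t(\mathbf v)=\frac1{\bar n}\sum_{i\in I}\ell\big(\langle\mathbf v,\boldsymbol\mu_i\rangle+G_a^t\langle\boldsymbol\mu_a,\boldsymbol\mu_i\rangle\big).$$
Since $q(-z)\le\min\{1,\ell(z)\}$, we have $\|\nabla\Phi_t\|^2\le2\Phi_t$. Convexity and $\eta\le1$ then give
$$\|\mathbf v^{t+1}-\mathbf u'\|^2\le\|\mathbf v^t-\mathbf u'\|^2+2\eta\,\Phi_t(\mathbf u').$$
Take $\mathbf u'=7(\log M)\mathbf u$. As $\langle\boldsymbol\mu_a,\boldsymbol\mu_i\rangle\ge0$, we have $\Phi_t(\mathbf u')\le M^{-7}$. Summing shows that $\|\mathbf v\|=O(\log M)$ throughout training. This bounds $w_0,\dots,w_k$.

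Up to time $M^2$, the anchor margin is at most $o(1)+2M^{-2}(G_a+G_r)\le3$. Therefore $cM^2\le G_a\le M^7+1$ at the end of training. Finally, $w_b=G_a/M+O(\log M)$. ∎

**Proof of Lemma 4.2.** A GA step is $\Delta\mathbf w=-\frac{\eta_t}{n}\sum_ih_i\boldsymbol\mu_i$. Initially $z_c=O(\log M)$.

Suppose that $z_c$ has not increased so far, and that $\mathbf w$ is within $\sqrt M$ of the trained weights. Then $h_c\ge M^{-O(1)}$. The switch margins and the anchor margin $z_a=w_b/M+M\gamma$ are at least $cM$, so their gates are at most $e^{-cM}$. Since $\langle\boldsymbol\mu_c,\boldsymbol\mu_*\rangle>0$,
$$-\Delta z_c\ge c\eta_t(h_c+h_*),\qquad\|\Delta\mathbf w\|\le C\eta_t(h_c+h_*).$$
Thus $z_c$ decreases, and $\|\Delta\mathbf w\|\le C|\Delta z_c|$. Until $z_c$ first becomes nonpositive, its total decrease is $O(\log M)$. The same bound then holds for the displacement of $\mathbf w$, which closes the induction. The bound on $h_c$ shows that this takes time $M^{O(1)}$. ∎

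**Proof of Lemma 4.3.** The previous lemmas give $cM\le R\le3M^6$ and $x_j(0)=o(1)$. Interpolate $\mathbf w$ linearly between iterates, and hold the gates constant within each step. With $x_b=w_b/R$, the GA update reads
$$x_0'=h_c+O_k(\lambda),\qquad x_{j+1}'=2^{j+1}h_c-2^{j+2}(h_{j,+}+h_{j,-})+O_k(\lambda),\qquad x_b'=O_k(\lambda).\tag{C.1}$$
Hence $x_j=O_k(1)$ and $x_b=1+O_k(\lambda)$ on $[0,1]$. Each step has length $o(1)$ in $\tau$, so the switch margins in force at time $\tau$ are
$$z_{j,\pm}=R\lambda^{2j+1}\big(\tfrac12\mp x_j(\tau)+O_k(\lambda)\big).\tag{C.2}$$

We first treat the clock. It has norm at least $1$ and is orthogonal to the anchor. The norms of the remaining signals, counted with multiplicity, sum to $O_k(\lambda)$. So whenever $z_c\le0$, it decreases at rate at least $R(\frac12-O_k(\lambda))\ge R/4$ in $\tau$. It follows that $\int_0^1(1-h_c)\,d\tau=o(1)$.

Let $E_j=\sup_{[0,1]}|x_j-T_j|$. Then $E_0=O_k(\lambda)$ by (C.1). By (C.2),
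$$h_{j,+}+h_{j,-}=\mathbb 1\{|T_j|>1/2\}+o(1)$$
outside the set where $\big||T_j|-\frac12\big|\le E_j+O_k(\lambda)$. For uniform $\tau\in[0,1]$, the variable $|T_j(\tau)|$ is uniform on $[0,1]$. So this set has measure at most $2E_j+O_k(\lambda)$. Integrating the difference of (C.1) and (4.1) gives $E_{j+1}=O_k(E_j+\lambda)$. Induction on $j$ finishes the proof. ∎

**Proof of Lemma 4.4.** Let $\bar{\mathbf w}^t$ be the linear iterates, which are bounded over the horizon. Put $E_t=\max_{j,s}\|\mathbf w_{j,s}^t-j\bar{\mathbf w}^t\|$, and assume $\varsigma\le0.1$. Since $\sigma(z)-\sigma(-z)=z$, each CNN margin differs from the linear margin by $O(E_t+\varsigma)$.

If $\langle\mathbf w_{j,s},\boldsymbol\mu\rangle\ne0$, exactly one signal patch of the pair activates this filter. Its margin gradient is $j\boldsymbol\mu/m$, whichever patch it is. The noise patches contribute $O(\varsigma)$. So the filter follows $j$ times the linear update with rate $\eta_t/(2m)$, up to an error that gives
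$$E_{t+1}\le E_t+C\eta_t(E_t+\varsigma).$$
Gronwall's inequality yields $E_t=O(\varsigma)$ over the horizon.

It remains to exclude zero pre-activations. Condition on the noise. Off finitely many hyperplanes, each update is smooth with Jacobian $\mathbf I\pm\eta_t\mathbf H$, where $\mathbf H\succeq0$ and $\|\mathbf H\|\le\frac14\cdot\frac2m\cdot1.3^2<1$. The update is thus a local diffeomorphism there, and preimages of null sets are null. The initialization has a density, so every iterate has one, and the hyperplanes are almost surely avoided. ∎

**Proof of Theorem 3.1.** Consider the linear model, and choose $\lambda\le\delta/10$ so small that $E_k\le1/4$.

*Other signals.* The retrained weights are parallel to $\mathbf e_r$. So every forgetting signal except the anchor has $z^r=0$, and its KL term is at most $\log2$.

The anchor has $0\le z_a^r\le2M^2$. During unlearning, $w_b>0$ up to $\tau=1$, and $\gamma$ changes only through the anchor gate. That gate is at most $e^{-M/2}$ while $\gamma\ge1/2$. The elapsed time is $M^{O(1)}$, so $\gamma\ge1/2$ and $z_a\ge M/2$ throughout. The anchor's KL term is at most $\ell(z_a^r)+q(-z_a)\ell(-z_a^r)\le\log2+o(1)$.

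*The bulk.* Its margin is $z_*=-R\lambda^{2k+1}x_k/n_*$. At the $2^{k-1}$ points $\tau=(2i-1)2^{-k}$, the function $T_k$ alternates between $1$ and $-1$. At the nearest iterates, $|z_*|\to\infty$ with alternating sign. There
$$D\ge(1-\delta)\log2-o(1)\ge\log2-0.8\delta,\qquad V\ge0.4.$$
One step changes $z_*$ by at most $2\lambda$. So between two consecutive such iterates lies one with $|z_*|\le2\lambda$. Since $\psi(z)\le z^2/8$, it has
$$D\le\delta\log2+\lambda^2/2+o(1)\le0.8\delta.$$
This gives $2^{k-1}-1\ge2^{K/2-4}$ cycles. Fix $M$ so large that these bounds hold and $L_S\le\epsilon/2$.

*The flow and the CNN.* All cycles occur within a time horizon independent of the schedule, and all inequalities have slack. Convergence of Euler's method gives the claim for the flow. For the CNN, take $T=2mM^7$ and apply Lemma 4.4. Choose $\sigma_*$ so that the event in that lemma has probability at least $1-\delta$. This event does not depend on the schedule, so countably many schedules are covered at once. ∎

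## D PROOFS FOR THE LINEAR MODEL

We use one published result.

**Lemma D.1 (D'Acunto & Kurdyka, 2021).** *Let $F$ be a polynomial of degree $g\ge2$ in $N\ge2$ variables. A trajectory of $\nabla F$ inside a ball of radius $r$ has length at most $rA(N,g)$, where*
$$A(N,g)=\nu(N)\big((3g-4)^{N-1}+2(3g-3)^{N-2}\big),\qquad\nu(N)=2\sqrt\pi\,\Gamma(\tfrac{N+1}2)/\Gamma(\tfrac N2).$$

**Proof of Theorem 3.2.** We may assume that there are exactly $K$ distinct signals, with proportions $\pi_i>0$. Put $Q(\mathbf h)=\frac12\|\sum_i\pi_ih_i\boldsymbol\mu_i\|^2$. The flow gives $\dot z_i=-\pi_i^{-1}\partial_iQ$, and hence $\dot h_i=\pi_i^{-1}h_i(1-h_i)\partial_iQ$.

Substitute $h_i=(1+\cos\vartheta_i)/2$. As $(dh_i/d\vartheta_i)^2=h_i(1-h_i)$, we obtain
$$\dot\vartheta_i=\pi_i^{-1}\,\partial Q/\partial\vartheta_i.\tag{D.1}$$

On $\mathbb R^{2K}$, define the quartic polynomial
$$F_\Lambda(\mathbf a,\mathbf b)=Q\Big(\big(\tfrac12+\tfrac{a_i}{2\sqrt{\pi_i}}\big)_{i\le K}\Big)-\Lambda\sum_i(a_i^2+b_i^2-\pi_i)^2.$$
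Start its gradient flow at $(a_i,b_i)=\sqrt{\pi_i}(\cos\vartheta_i(0),\sin\vartheta_i(0))$, a point of the unit sphere. Along the flow $F_\Lambda$ is nondecreasing, and its first term is bounded on the ball of radius $2$. For large $\Lambda$, the trajectory therefore stays in that ball, and $r_i^2=a_i^2+b_i^2=\pi_i+O(\Lambda^{-1/2})$ uniformly in time.

The polar angles satisfy $\dot\vartheta_i=r_i^{-2}\partial F_\Lambda/\partial\vartheta_i$, an equation in which the penalty does not appear. By Gronwall's inequality, they converge to the solution of (D.1) on bounded intervals as $\Lambda\to\infty$. Length is lower semicontinuous under uniform convergence, so Lemma D.1 gives
$$\int_0^\infty\Big(\sum_i\pi_i\dot\vartheta_i^2\Big)^{1/2}dt\le2A(2K,4).$$
By Cauchy–Schwarz, $\sum_i\pi_i|\dot h_i|\le\frac12(\sum_i\pi_i\dot\vartheta_i^2)^{1/2}$. Thus $V_t$ has total variation at most $A(2K,4)=O(\sqrt K\,81^K)$. Each cycle uses at least $0.15$ of it. ∎

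**Proof of Theorem 3.3.** Let $\mathbf g_t=\nabla L_{S_f}(\mathbf w^t)$, and discard steps with $\eta_t=0$. Convexity gives $\langle\mathbf g_{t+1}-\mathbf g_t,\mathbf g_t\rangle\ge0$, so $\|\mathbf g_t\|$ is nondecreasing. It also gives $L_{t+1}-L_t\ge\eta_t\|\mathbf g_t\|^2$.

Direct computation shows that $\mathrm{kl}(q(z)\|q(z'))=\ell(z')-\ell(z)-\ell'(z)(z'-z)$. Averaging over $S_f$,
$$\begin{aligned}\frac1{n_f}\sum_i\mathrm{kl}(p_i^s\|p_i^t)&=L_t-L_s-\sum_{u=s}^{t-1}\eta_u\langle\mathbf g_s,\mathbf g_u\rangle\\&\le L_t-L_s+\sum_{u=s}^{t-1}\eta_u\|\mathbf g_u\|^2\le2(L_t-L_s).\end{aligned}$$
Pinsker's and Jensen's inequalities give (3.1).

For optimality, take the signals $\boldsymbol\mu$ and $-\boldsymbol\mu$, and let GA move the margins from nearly zero to $\pm z$. For small $z$, the left side of (3.1) is asymptotic to $|z|/4$, and the loss increase is asymptotic to $z^2/8$.

Item 1 follows from $0.15^2>1/45$. For item 2, the given iterate $s$ has $V_s\le\delta/4$ and $|L_s-L^r|\le\delta$. Apply (3.1) with $|L_t-L_s|\le2\delta$. ∎

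## E PROOF OF THEOREM 3.4

### E.1 The Valley

**Proof of Lemma 4.5.** The function $\mathcal L$ is constant for $\theta\le0$. For $\theta\ge0$, its right derivative is
$$\mathcal S(\theta)=Bq(\theta)-\sum_{b_i\le\theta}q(b_i-\theta).$$
With $B$ thresholds at zero, $\mathcal S(0)=0$. Between thresholds, $\mathcal S$ is continuous and increasing. Whenever it reaches $1/2$ in $[0,\Theta]$, add a threshold, which resets it to $0$. The process terminates, because $\mathcal S\ge0$ allows at most $B/q(-\Theta)$ thresholds.

We have $B\Theta\le\mathcal L(\Theta)\le(B+P)\log2+\Theta/2$, so $B+P\ge B\Theta/2$. For any $A>0$, the inequality $\mathcal S(\Theta)\ge0$ shows that at most $B/q(-A-1)$ thresholds lie in $[\Theta-A-1,\Theta]$. At $\theta=\Theta-1$, the fraction of examples with margin at most $A$ is therefore at most
$$2\big(1+1/q(-A-1)\big)/\Theta.$$
Since $\psi(A)\to\log2$ as $A\to\infty$, it suffices to choose $A$ and then $\Theta$ large. ∎

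### E.2 The Dataset

We choose parameters in the order $\Theta,J,a,B,U,n_r,\kappa$. The numbers $a$ and $\kappa$ are small, and the others are large.

Take $\Theta$ from Lemma 4.5. Choose $J$ so that $\phi$ varies by at most $\delta/8$ on intervals of length $1/J$. The function $\Psi$ is nondecreasing and $1$-Lipschitz, and it vanishes for $\theta\le0$. For $0\le j\le J$, set $\theta_j=-1$ if $\phi(j/J)\le\delta/8$. Otherwise pick $\theta_j\in[0,\Theta-1]$ with $|\Psi(\theta_j)-\phi(j/J)|\le\delta/8$.

The piecewise linear interpolant of the points $(j/J,\theta_j)$ can be written as
$$\bar\theta(\tau)=c_0+\sum_{j=1}^Jc_j(j/J-\tau)_+,\qquad|c_j|\le2J\Theta.$$
Monotonicity of $\Psi$ gives $|\Psi(\bar\theta(\tau))-\phi(\tau)|\le\delta/4$. Also, $\bar\theta(\tau)=-1$ whenever $\phi(\tau)=0$.

Take orthonormal vectors $\boldsymbol\mu_+,\boldsymbol\mu_-,\mathbf e_+,\mathbf e_-,\mathbf e_1,\dots,\mathbf e_J$. Define $\Gamma>0$ by $\ell(\Gamma)=\epsilon/2$, and set
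$$\mathbf u_+^*=U\mathbf e_++\sum_j\frac jJ\mathbf e_j,\qquad\mathbf u_-^*=\|\mathbf u_+^*\|\mathbf e_-,\qquad\mathbf r_y=\Gamma\,\mathbf u_y^*/\|\mathbf u_y^*\|^2.$$
The retain set has $n_r/2$ copies of $([\kappa\mathbf r_y,\mathbf 0],y)$ for each $y=\pm1$, where $n_r\ge n_f$. The forgetting examples have the form $([\boldsymbol\mu_y,\kappa\boldsymbol\xi],y)$ and are of two kinds.

- *Valley examples.* Put $\boldsymbol\xi(b)=\sum_jc_j\mathbf e_j+(c_0-b)\mathbf e_+/U-\mathbf e_-/U$. There are $B$ examples with label $-1$ and $\boldsymbol\xi=\boldsymbol\xi(0)$. For each $i\le P$, there is one with label $+1$ and $\boldsymbol\xi=\boldsymbol\xi(b_i)$.
- *Timers.* For each $j\le J$, there are $B'=\lceil\sqrt B\rceil$ examples with label $+1$ and $\boldsymbol\xi=a\mathbf e_j-\mathbf e_-/U$.

Since $\sigma_0=0$, all filters of sign $y$ remain equal to one vector $\mathbf w_y$. Let $Y_y=\langle\mathbf w_y,\boldsymbol\mu_y\rangle$. Let $\mathbf u_y$ be $\kappa$ times the projection of $\mathbf w_y$ onto the span of the $\mathbf e$'s. We have
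$$\langle\mathbf u_+^*,\boldsymbol\xi(b)\rangle=-1-b,\qquad\langle\mathbf u_-^*,\boldsymbol\xi\rangle\le-1\ \text{ for every forgetting example.}\tag{E.1}$$

### E.3 Training and the First Stage

In this subsection, asymptotic notation refers to $\kappa\to0$, uniformly in the learning rates. Let $N=n_f+n_r$, and define the *slow time* $\omega=\kappa^2\cdot\text{time}/m$. In slow time, $\mathbf u_\pm$ move at bounded speed, with steps of size $o(1)$.

After the first training step, $Y_y>0$ and $\langle\mathbf w_{-y},\boldsymbol\mu_y\rangle<0$. The latter quantity never changes again. So a forgetting margin equals $(Y_{y_i})_++\zeta_i$, where $\zeta_i$ is the contribution of the second patch. While $Y_y\ge0$,
$$\Delta Y_y=\frac{\Delta\omega}{\kappa^2N}\sum_{i\in S_f:\,y_i=y}q(-Y_y-\zeta_i)\tag{E.2}$$
in training. In unlearning, the same formula holds with $-n_f$ in place of $N$. In either case, these examples move $\mathbf u_\pm$ by $O(\kappa^2|\Delta Y_y|)$.

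**Training.** Over a bounded slow time, the $\zeta_i$ are bounded. So (E.2) gives $Y_y=O(\log(1/\kappa))$, and the forgetting set moves $\mathbf u_\pm$ by $o(1)$ in total.

Choose $n_r$ so that $\frac{n_r}2q(-1)\|\mathbf r_y\|>n_f\max\|\boldsymbol\xi\|$. Then $\langle\mathbf u_y,\mathbf r_y\rangle$ increases whenever it lies in $[0,1]$, so it never becomes negative.

Retained examples of label $y$ act on $\mathbf u_{-y}$ only when $\langle\mathbf u_{-y},\mathbf r_y\rangle\ge0$, and they decrease this inner product. Only the forgetting set can increase it. Their total effect on $\mathbf u_{-y}$ is therefore $o(1)$. Consequently,
$$\mathbf u_y=g(\omega)\mathbf u_y^*+o(1),\qquad g'=\frac{n_r\Gamma}{2N\|\mathbf u_+^*\|^2}\,q(-\Gamma g),\quad g(0)=0.$$
Train until the slow time $\omega_0$ at which $g(\omega_0)=1$.

The retrained model has $Y_y=0$ and $\mathbf u_y=g(\omega_0N/n_r)\mathbf u_y^*+o(1)$. This factor lies in $[1,2]$, because $g$ is concave. By (E.1), its valley margins are $0$, and its timer margins lie in $[0,3a]$.

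Let $H_y(g)$ be the sum of $e^{-\zeta_i}$ over forgetting examples of label $y$, evaluated at $\mathbf u_\pm=g\mathbf u_\pm^*$. Then
$$H_-(g)=B,\qquad H_+(g)=P+B'\sum_je^{-gaj/J}.$$
When $Y_y\ge A$, equation (E.2) gives
$$\kappa^2\Delta e^{Y_y}=\big(1+O(e^{-A})+o(1)\big)\,H_y(g)\,\Delta\omega/N.$$
For fixed $A$, the variable $Y_y$ spends slow time $o(1)$ in $[0,A]$. Letting $\kappa\to0$ and then $A\to\infty$, we find that at the end of training
$$\kappa^2e^{Y_y}\to\frac1N\int_0^{\omega_0}H_y(g(\omega))\,d\omega.$$
In particular $Y_y\to\infty$, and so $L_S(\mathbf W^b)\le\epsilon$ for small $\kappa$.

**First stage of unlearning.** Let $t_1$ be the first iterate with $Y_+<0$. Up to $t_1$, we have $\mathbf u_\pm=\mathbf u_\pm^*+o(1)$. Indeed, each class moves $\mathbf u_\pm$ by $o(1)$ while its $Y_y$ is nonnegative, and the second patches of the negative class are inactive by (E.1).

The computation above, applied to ascent, shows that $Y_y$ turns negative at slow time
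$$\frac{n_f}N\int_0^{\omega_0}\frac{H_y(g(\omega))}{H_y(1)}\,d\omega+o(1).$$
This is strictly later for $y=+1$, because $H_+$ is strictly decreasing and $H_-$ is constant. So both $Y_+$ and $Y_-$ are negative at $t_1$. From then on the first patches play no role. By (E.1), $\mathbf u_-$ is frozen as well.

### E.4 Tracing the Curve

Now $o(1)$ denotes a quantity that can be made arbitrarily small by taking $U$ large and then $\kappa$ small. Let $\tau$ be $B'a/(2n_f)$ times the slow time since $t_1$, and let $t_2$ be the last iterate with $\tau\le1$. Steps have length $o(1)$ in $\tau$. The dynamics are
$$\mathbf u_+'=-\frac2{B'a}\sum_{i\in S_f}y_i\,q(-z_i)\,\sigma'(\langle\mathbf u_+,\boldsymbol\xi_i\rangle)\,\boldsymbol\xi_i.$$

The $\mathbf e_\pm$ components of every $\boldsymbol\xi_i$ are $O(1/U)$, so these two coordinates of $\mathbf u_+$ change by $o(1)$. Put $x_j=\langle\mathbf u_+,\mathbf e_j\rangle$ and $\theta=c_0+\sum_jc_jx_j$. The pre-activations are then $ax_j+o(1)$ for timers and $\theta-b+o(1)$ for valley examples.

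Suppose that $\theta\le\Theta$ so far. The valley contributes $2c_j\tilde{\mathcal S}/(B'a)$ to $x_j'$, where $\tilde{\mathcal S}$ is the slope of $\mathcal L$ evaluated with these perturbed pre-activations. The perturbation changes the activations at no more than one threshold value.

- At a positive threshold, this changes the slope by at most $1/2+o(1)$.
- At zero, the $B$ positive and $B$ negative examples share one second patch, so their contributions cancel up to $o(1)$.

Hence $|\tilde{\mathcal S}|\le2$, and the valley contributes at most $\beta=8J\Theta/(B'a)$ to $|x_j'|$. We take $B$ so large that $\beta\le a$.

It follows that $x_j\le1+a+o(1)$, so timer margins lie in $[0,2a]$ and satisfy $2q(-z_i)\in[1-a,1]$. Thus $x_j$ decreases at a speed within $2a$ of $1$ while its timer is active, and moves at speed at most $a$ otherwise. The timer switches at $x_j=o(1)$, and $x_j(0)=j/J+o(1)$. Therefore
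$$|x_j(\tau)-(j/J-\tau)_+|\le5a\qquad(0\le\tau\le1).$$
Choose $a$ so that $10aJ^2\Theta\le\delta/8$. Then $|\theta-\bar\theta|\le\delta/8$. In particular $\theta\le\Theta-7/8$, which closes the induction.

It remains to check the three statements of the theorem. Timers form a fraction at most $JB'/B$ of $S_f$, which is arbitrarily small for large $B$. Their margins lie in $[0,3a]\subset[0,\delta]$ in both models.

1. The valley examples have average KL divergence $\Psi(\theta)+o(1)$, which is within $3\delta/8+o(1)$ of $\phi(\tau)$. Hence $|D_t-\phi(\tau_t)|\le\delta$.
2. By Lemma 4.5, the total valley loss is within $\Theta/2+o(1)$ of its retrained value $(B+P)\log2$. Hence $|L_t-L^r|\le\delta$ for large $B$. Since $\|\mathbf r_y\|=O(1/U)$, the retained margins equal $\Gamma+o(1)$, and so $L_{S_r}\le\epsilon$.
3. If $\phi(\tau_t)=0$, then $\theta\le-7/8$. All valley margins are then exactly $0$, as in the retrained model, and the timer margins differ by at most $3a\le\delta$. ∎
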